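# Order-Optimal Approximation of Hilbert Space Operators from Functionals with Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S:F\to G$ be a compact linear operator between Hilbert spaces. We approximate $Sf$, $\|f\|\le1$, in the worst case from $n$ linear functionals of norm at most one, the $i$th of which is observed with error at most $\delta_i$. We ask how the functionals should be chosen. For equal $\delta_i\le 1$ we determine the minimal error up to absolute constants, for every $S$ and $n$. For arbitrary $\delta_i$ we determine it up to repetition of a fraction $\theta$ of the precisions and constants depending only on $\theta$. No repetition is needed if the eigenvalues of $S^*S$ satisfy a doubling condition. The functionals are explicit. In contrast to the Gaussian setting, linear algorithms can lose a factor of order $\sqrt{\ln n}$, even with the best functionals. For cost functions satisfying a doubling condition we also find the complexity, up to constant factors in cost and error.

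## 1. Introduction

Let $F$ and $G$ be real separable Hilbert spaces, and let $S:F\to G$ be linear and compact. An element $f$ of the unit ball of $F$ is accessible through *information*

$$N=[L_1,\dots,L_n],\qquad L_i=\langle\cdot,\xi_i\rangle,\qquad \|\xi_i\|\le1 .$$

Given a *precision vector* $\delta=(\delta_1,\dots,\delta_n)$, $0\le\delta_1\le\dots\le\delta_n$, we receive some $z\in\mathbb R^n$ with $|z_i-L_if|\le\delta_i$ for all $i$. Nothing else is assumed about the noise. The error of an algorithm $\phi:\mathbb R^n\to G$ is

$$e(\phi,N,\delta)=\sup\{\|Sf-\phi(z)\|:\ \|f\|\le1,\ |z_i-L_if|\le\delta_i,\ 1\le i\le n\}.$$

Put $r(N,\delta)=\inf_\phi e(\phi,N,\delta)$. Our goal is to find

$$r(\delta)=\inf_N r(N,\delta),$$

and information that attains it in order. If only linear $\phi$ are admitted, we write $r^{\rm lin}(\delta)$. The answer will depend on the eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ of $S^*S$.

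For a Gaussian prior and Gaussian noise, Plaskota [16] solved the corresponding design problem for all eigenvalues and all precisions. The worst case problem with noise bounded in a Euclidean norm has a similar solution [17]. In both settings linear algorithms are optimal; see [12] for the second.

Separate bounds on the individual errors are the usual model of rounding and of instrument tolerances. They belong to the framework of Micchelli and Rivlin [13] and are the setting of Kacewicz and Plaskota [6]. Optimal recovery from given Fourier coefficients is understood [11]. The design problem, however, has to our knowledge remained unsolved even in order. Plaskota and Siedlecki [18] study tractability in this model, and contrast their partial result on the choice of functionals with the complete solution for Gaussian noise.

The closest estimates come from geometry. If $S$ is the identity on $\mathbb R^d$ and the $\delta_i$ are equal, the problem concerns polytopes with few facets, and the order is known from Bárány and Füredi [2], Carl and Pajor [3], and Gluskin [5]. See Ball and Pajor [1] for related bounds with unequal weights. Such results treat one dimension $d$ at a time. Semidefinite relaxation [14] treats general $S$, but loses a factor $\ln n$ in the squared error.

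We prove that, for $\delta_1=\dots=\delta_n=\tau\le1$,

$$r(\delta)^2\asymp\min_{0\le d\le n}\Big\{\lambda_{d+1}+\tau^2\lambda_1+\tau^2\sum_{j=1}^d\frac{\lambda_j}{\ln\big(e+(n-d)/j\big)}\Big\},\tag{1.1}$$

with absolute constants. For linear algorithms the formula holds without the logarithms. Thus each of the $n-d$ spare observations helps a nonlinear algorithm, at all scales $j$ at once. For example, if $\lambda_j=1/j$ and $\tau=n^{-1/2}$, then

$$r(\delta)^2\asymp \frac{\ln\ln n}{n},\qquad r^{\rm lin}(\delta)^2\asymp \frac{\ln n}{n}.$$

The estimates mentioned above give only a lower bound of order $1/n$ here.

For arbitrary $\delta$ we prove matching bounds after an arbitrarily small fixed fraction of the precisions is repeated. We do not determine exact constants. Nor do we obtain a formula without repetition when both the precisions and the eigenvalues are arbitrary.

Section 2 contains four lemmas, of which the last is the main new tool. The design problem is treated in Section 3. In Section 4 we compare with linear algorithms and derive explicit rates and complexity bounds.

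## 2. Auxiliary Lemmas

Enlarging the kernel of $S$ if necessary, we assume that $\dim F=\infty$. Let $e_1,e_2,\dots$ be orthonormal with $S^*Se_j=\lambda_je_j$. Let $P_k$ be the orthogonal projection onto $E_k=\operatorname{span}\{e_1,\dots,e_k\}$, with $E_0=\{0\}$. The letters $c,C$ denote positive constants, which are absolute unless a subscript says otherwise.

For a sequence $W=(W_k)$ with $W_0=0$, put

$$\Omega_d(W)=\lambda_{d+1}+\sum_{j=1}^d\lambda_j(W_j-W_{j-1}).$$

Summation by parts shows that $\Omega_d$ is nondecreasing in each $W_k$. For given $N$ and $\delta$, let

$$K=\{h\in F:\ |L_ih|\le\delta_i,\ 1\le i\le n\}.$$

**Lemma 2.1.** (i) *If $\|P_kh\|^2\le W_k$ for all $h\in K$ and $k\le d$, then $r(N,\delta)^2\le4\Omega_d(W)$.*

(ii) *There is $d\le n$ with the following properties. The set $K\cap E_d$ is bounded, and if a random $h\in K\cap E_d$ satisfies $\mathbb E\|P_kh\|^2\ge W_k$ for all $k\le d$, then $\Omega_d(W)\le2r(N,\delta)^2$.*

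*Proof.* (i) Let $\phi(z)=Sf'$, where $f'$ is any element of the unit ball consistent with $z$. Then $h=(f-f')/2$ lies in $K$ and in the unit ball. Hence $\|Sh\|^2\le\Omega_d(W)$.

(ii) Write $r=r(N,\delta)$. If $h\in K$ and $\|h\|\le1$, then both $h$ and $-h$ can produce $z=0$, so $\|Sh\|\le r$.

Suppose that $\lambda_k>r^2$. If some $h\in K\cap E_k$ had norm greater than one, then $h/\|h\|$ would violate the last bound. Thus $K\cap E_k$ lies in the unit ball, which forces $k\le n$. Take for $d$ the largest such $k$, or $0$ if there is none. Then $\lambda_{d+1}\le r^2$, and $\sum_{j\le d}\lambda_j(W_j-W_{j-1})\le\mathbb E\|Sh\|^2\le r^2$. ∎

The next lemma supplies the functionals. It applies the known construction by nets on groups of coordinates (see, e.g., [7]) in all dyadic dimensions together.

**Lemma 2.2.** *For every integer $w\ge0$ there is a set $U_w$ of at most $w$ unit vectors such that $|\langle h,u\rangle|\le1$ for all $u\in U_w$ implies*

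$$\|P_kh\|^2\le C\Big(1+\frac{k}{\ln(w/k)}\Big),\qquad 1\le k\le w/800 .$$

*Proof.* For each $b\ge0$ with $2^b\le w/400$, put $g_b=\lfloor\log_5(\frac14\sqrt{w/2^b})\rfloor\ge1$. Split $e_1,\dots,e_{2^b}$ into $\lceil2^b/g_b\rceil$ groups of size at most $g_b$. In the unit sphere of the span of each group choose a $\frac12$-net with at most $5^{g_b}$ points. Let $U_w$ be the union of all these nets. Its size is at most $\sum_b\frac14\sqrt{w2^b}\le w$.

The component of $h$ in the span of a group has norm at most $2$. Hence $\|P_{2^b}h\|^2\le4\lceil2^b/g_b\rceil$. Now take the least $b$ with $2^b\ge k$, and note that $g_b\ge c\ln(w/k)$. ∎

For the lower bound in (1.1) we use a theorem of Lewis [8]. For every subspace of $\mathbb R^n$ of codimension $w\ge1$ there are numbers $\beta_i\ge0$ and unit vectors $v_i\in\mathbb R^w$ such that the subspace is the kernel of $Q$, where

$$Qx=\sum_{i=1}^n\beta_ix_iv_i,\qquad \sum_{i=1}^n\beta_iv_iv_i^T=I .\tag{2.1}$$

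Taking traces and using the Cauchy–Schwarz inequality, we get

$$\sum_i\beta_i=w,\qquad \|Qx\|^2\le\sum_i\beta_ix_i^2 .\tag{2.2}$$

We first construct bounded noise whose image under $Q$ has bounded Fisher information. The repeated truncation resembles that of Lyubarskii and Vershynin [10]. Put $\chi_a(x)=\max\{-a,\min\{x,a\}\}$.

**Lemma 2.3.** *Let $Q$ be as in (2.1). There are random vectors $u\in[-3,3]^n$ and $\zeta\in\mathbb R^w$ such that $\mathbb E\zeta=0$, $\mathbb E\zeta\zeta^T\preceq8I$, and*

$$\mathbb E\,[\varphi(Qu)\,\zeta]=\mathbb E\,\nabla\varphi(Qu)$$

*for every bounded $C^1$ function $\varphi$ with bounded gradient.*

*Proof.* Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^w$. Put

$$u_i=\sum_{k\ge1}2^{-k}\chi_3(\langle v_i,g_k\rangle),\qquad B_k=\sum_i\beta_i\,\mathbf 1\{|\langle v_i,g_k\rangle|>3\}\,v_iv_i^T .$$

The derivative of $Qu$ with respect to $g_k$ is $2^{-k}(I-B_k)$. Since $0\preceq B_k\preceq I$, we have $\mathbb EB_k^2\preceq\mathbb EB_k\preceq I/9$.

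For $x\in\mathbb R^w$ set $x_0=x$ and $x_k=B_kx_{k-1}$. Then $\mathbb E\|x_k\|^2\le9^{-k}\|x\|^2$. Define $\zeta$ by

$$\langle\zeta,x\rangle=\sum_{k\ge1}2^k\langle g_k,x_{k-1}\rangle .$$

The terms are centered and orthogonal, so $\mathbb E\langle\zeta,x\rangle^2\le\sum_k4^k9^{1-k}\|x\|^2\le8\|x\|^2$. As $x_{k-1}$ does not depend on $g_k$, Gaussian integration by parts gives

$$\mathbb E\big[\varphi(Qu)\,2^k\langle g_k,x_{k-1}\rangle\big]=\mathbb E\langle\nabla\varphi(Qu),x_{k-1}-x_k\rangle .$$

Summing over $k$ completes the proof. ∎

In the following lemma the logarithm involves only the number of spare constraints, however large $n$ is. The proof combines the subtraction of two points with the same image, familiar from discrepancy theory [19], with the argument behind the van Trees inequality [4].

**Lemma 2.4.** *Let $A:\mathbb R^d\to\mathbb R^n$ be injective, with rows $a_i$ of norm at most one, and let $w=n-d$. There is a random vector $h$ with $\|Ah\|_\infty\le7$ such that, for every orthogonal projection $P$ of rank $k\ge1$,*

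$$\mathbb E\|Ph\|^2\ge\frac{c\,k}{\ln(e+w/k)} .$$

*Proof.* Choose $Q$ as in (2.1), with kernel equal to the range of $A$. If $w=0$, all terms containing $Q$, $u$ or $\zeta$ are to be omitted.

We build $h$ from increments $\Delta_t$, where $t$ runs in increasing order through $2^{-J},2^{-J+1},\dots,2^{-7}$, and $2^J\ge256\ln(e+w)$. We also keep a vector $M\in\mathbb R^n$, initially zero. Before the increment $\Delta_t$ is made, it will satisfy

$$|M_i|\le5,\qquad \mathbb E\,e^{sM_i}\le e^{8s^2t}\quad(s\in\mathbb R).\tag{2.3}$$

*Step 1. Construction of an increment.* Let $\mathcal F$ be the $\sigma$-field of the past. Take $g\sim\mathcal N(0,tI_d)$ and a pair $(u,\zeta)$ from Lemma 2.3, independent of each other and of $\mathcal F$. Let $\mathcal E_i$ be the event that $|M_i|\le1$ and $|\langle a_i,g\rangle|<1$. By (2.3),

$$p_i=\mathbb P(\mathcal E_i)\ge1-4e^{-1/(32t)}\ge\tfrac12 .$$

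Put

$$\psi_i=p_i^{-1}\,\mathbf 1\{|M_i|\le1\}\,\chi_1(\langle a_i,g\rangle),\qquad D=\operatorname{diag}\big(p_i^{-1}\mathbf 1_{\mathcal E_i}\big),\qquad y=\psi+\sqrt t\,u .$$

The derivative of $\psi$ with respect to $g$ is $DA$. Moreover,

$$\mathbb ED=I,\qquad \mathbb E(D_{ii}-1)^2\le8e^{-1/(32t)} .\tag{2.4}$$

Let $(g',u',\zeta')$ be a conditionally independent copy of $(g,u,\zeta)$ given $\mathcal F$ and $Qy$. Let $\psi'$ and $y'$ be the corresponding vectors. Since $Qy'=Qy$, there is a unique $\Delta_t$ with $A\Delta_t=y-y'$. By symmetry, $\mathbb E[\Delta_t\mid\mathcal F]=0$. We replace $M$ by $M+\psi-\psi'$.

The coordinate $M_i$ changes only if $|M_i|\le1$, and then by at most $4$. Given $\mathcal F$, the variables $\psi_i$ and $\psi_i'$ have the same symmetric law, and $|\psi_i|\le2|\langle a_i,g\rangle|$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E\big[e^{s(\psi_i-\psi_i')}\mid\mathcal F\big]\le\mathbb E\cosh\big(4s\langle a_i,g\rangle\big)\le e^{8s^2t}.$$

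Thus (2.3) holds for the new $M$, with $2t$ in place of $t$. At the end, $h=\sum_t\Delta_t$ satisfies

$$\|Ah\|_\infty\le5+6\sum_t\sqrt t\le7 .$$

*Step 2. An identity for the increment.* Define

$$\omega=t^{-1}g-t^{-1/2}A^TDQ^T\zeta .$$

Let $\varphi$ be as in Lemma 2.3. Integration by parts in $g$, followed by that lemma, yields

$$\mathbb E\big[\varphi(Qy)\,t^{-1}g\mid\mathcal F\big]=\mathbb E\big[A^TDQ^T\nabla\varphi(Qy)\mid\mathcal F\big]=\mathbb E\big[\varphi(Qy)\,t^{-1/2}A^TDQ^T\zeta\mid\mathcal F\big].$$

Hence $\mathbb E[\omega\mid\mathcal F,Qy]=0$, and consequently $\mathbb E\,y'\omega^T=0$. On the other hand, independence and $\mathbb E g=0$, $\mathbb E\zeta=0$ give

$$\mathbb E\,y\omega^T=(\mathbb ED)A-(\mathbb E\,u\zeta^T)\,Q\,(\mathbb ED)A=A,$$

because $\mathbb ED=I$ and $QA=0$. Since $A$ is injective,

$$\mathbb E\,\Delta_t\,\omega^T=I .\tag{2.5}$$

*Step 3. The size of the increment.* The two terms of $\omega$ are uncorrelated, and $QDA=Q(D-I)A$. By (2.2) and (2.4),

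$$t\,\mathbb E\|P\omega\|^2\le k+8\,\mathbb E\|Q(D-I)A\|_{HS}^2\le k+64\,w\,e^{-1/(32t)} .$$

Put $\ell=\ln(e+w/k)$, and choose the dyadic $t$ with $1/(256\ell)<t\le1/(128\ell)$. For this $t$ the right side is at most $5k$. By (2.5) we have $k=\mathbb E\langle P\Delta_t,P\omega\rangle$, so $\mathbb E\|P\Delta_t\|^2\ge tk/5$. The increments are martingale differences. Therefore

$$\mathbb E\|Ph\|^2\ge\mathbb E\|P\Delta_t\|^2\ge \frac{k}{1280\,\ell}.\qquad∎$$

## 3. Main Results

For a precision vector $\delta$ of length $n$, put $W_0(\delta)=0$ and

$$W_k(\delta)=\min_{k\le i\le n}\ \delta_i^2\Big(1+\frac{k}{\ln(ei/k)}\Big),\qquad1\le k\le n .$$

This sequence is nondecreasing. The design problem reduces to the following finite minimization.

**Problem (MP).** *Find $\Omega(\delta)=\min_{0\le d\le n}\Omega_d(W(\delta))$.*

For $0<\theta\le1$, let $\delta^{[\theta]}$ be the precision vector with entries $\delta_{\lceil j/(1+\theta)\rceil}$, $1\le j\le(1+\theta)n$. It consists of $\delta$ and of repeated entries, $\lfloor\theta i\rfloor$ of which come from $\delta_1,\dots,\delta_i$, for each $i$. In $\delta^{[1]}$ every entry occurs twice.

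**Theorem 3.1.** *For all $S$, $\delta$ and $0<\theta\le1$,*

$$r\big(\delta^{[\theta]}\big)^2\le C_\theta\,\Omega(\delta)\qquad\text{and}\qquad r(\delta)^2\ge c_\theta\,\Omega\big(\delta^{[\theta]}\big).$$

For equal precisions we can account for every single observation.

**Theorem 3.2.** *If $\delta_1=\dots=\delta_n=\tau\le1$, then (1.1) holds with absolute constants. Its order is attained by the functionals represented by $e_1,\dots,e_d$ and $U_{n-d}$, where $d$ attains the minimum.*

In both theorems the information consists of eigenelements and of nets in the spans of small groups of them. The algorithm applies $S$ to any element of the unit ball consistent with the data, so it amounts to a convex feasibility problem.

Some repetition is needed in the first inequality of Theorem 3.1. To see this, let $k=\lceil\sqrt n\rceil$ and $\tau=n^{-2}$. Let $\lambda_j=1$ for $j\le k$, $\lambda_j=n^{-2}$ for $k<j\le n$, and $\lambda_j=0$ otherwise. Theorem 3.2 gives $r(\delta)^2\asymp\tau^2k$, whereas $\Omega(\delta)\le C\tau^2k/\ln n$.

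*Proof of Theorem 3.2.* Put $w=n-d$ and $V_k=\sum_{j\le k}1/\ln(e+w/j)$. Then $V_k\asymp k/\ln(e+w/k)$.

For the stated information, every $h\in K$ satisfies

$$\|P_kh\|^2\le C\tau^2(1+V_k),\qquad 1\le k\le d .$$

Indeed, this follows from Lemma 2.2 if $k\le w/800$, and from $\|P_kh\|^2\le k\tau^2$ otherwise. Lemma 2.1(i) gives the upper bound.

Now let $N$ be arbitrary, and take $d$ from Lemma 2.1(ii). Then $N$ is injective on $E_d$. If $d\ge1$, apply Lemma 2.4 to this restriction and multiply the resulting vector by $\tau/7$. We obtain a random $h\in K\cap E_d$ with $\mathbb E\|P_kh\|^2\ge c\tau^2V_k$ for all $k\le d$. Hence, also when $d=0$,

$$r(N,\delta)^2\ge c\Big(\lambda_{d+1}+\tau^2\sum_{j\le d}\frac{\lambda_j}{\ln(e+w/j)}\Big).$$

Finally, $\tau e_1$ lies in $K$ and in the unit ball, so $r(N,\delta)^2\ge\tau^2\lambda_1$. ∎

*Proof of Theorem 3.1.* We prove the upper bound first, and then the lower bound in three further steps.

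*Step 1. The upper bound.* Observe $e_1,\dots,e_n$ with precisions $\delta_1,\dots,\delta_n$. For $1\le 2^a\le n$, put $w_a=\lfloor\theta2^{a-1}\rfloor$. Since $w_0+\dots+w_a\le\lfloor\theta2^a\rfloor$, the repeated entries of $\delta^{[\theta]}$ allow us to observe every $U_{w_a}$ with noise at most $\delta_{2^a}$.

Let $h$ belong to the corresponding set $K$, and let $k\le i\le n$. If $i/k\le(100/\theta)^2$, we use $\|P_kh\|^2\le k\delta_i^2$. Otherwise take $a$ with $2^a\le i<2^{a+1}$. Then $w_a/k\ge12\sqrt{i/k}\ge800$, and Lemma 2.2 applies. In both cases

$$\|P_kh\|^2\le C_\theta\,\delta_i^2\Big(1+\frac k{\ln(ei/k)}\Big).$$

Minimizing over $i$ and using Lemma 2.1(i) gives the first inequality.

*Step 2. Scales.* Fix $N$, take $d$ from Lemma 2.1(ii), and write $W_k=W_k(\delta^{[\theta]})$. We may assume that $d\ge1$. It suffices to find a random $h\in K\cap E_d$ with

$$\mathbb E\|P_kh\|^2\ge c_\theta W_k,\qquad k\le d .\tag{3.1}$$

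Let $q=\sqrt{1+\theta}$, $\gamma=1-1/q$ and $x_m=q^m$. For $m\ge0$ with $x_m\le d$, put

$$k_m=\lceil x_m\rceil,\qquad Y_m=\max\{W_k:\ k\le d,\ k<x_{m+1}\},\qquad \ell_{im}=1+\ln_+(i/x_{m+1}).$$

Suppose that $x_{m-1}\le i\le n$ and $k<x_{m+1}$. The index $j=\lfloor(1+\theta)i\rfloor$ satisfies $j\ge\max\{i,k\}$, and the $j$th entry of $\delta^{[\theta]}$ is at most $\delta_i$. Using this index in the definition of $W_k$, we get

$$Y_m\le2\delta_i^2\max\{1,\ x_{m+1}/\ell_{im}\},\qquad i\ge x_{m-1}.\tag{3.2}$$

Choose an integer $R=R(\theta)$ with $2q^{-R}\le\gamma/3$, and fix a residue class modulo $R$. In this class select the first $m$ with $Y_m>0$. Then repeatedly select the first $m$ for which $Y_m$ is at least twice the last selected value. For selected $m$, let

$$F_m=E_{k_m}\ominus E_{k_{m-R}},$$

where $k_{m-R}=0$ if $m<R$. These spaces are mutually orthogonal, and $\dim F_m\ge(1-\gamma/3)x_m$.

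*Step 3. A walk in $K$.* We use the walk of Lovett and Meka [9], with a separate subspace and duration for each scale. It starts at $0$ and has one stage for each selected $m$, in increasing order.

Call $i$ *tight* if $|L_ih|=\delta_i$ at the current point $h$. In stage $m$ the point performs standard Brownian motion in the subspace of $F_m$ annihilated by the currently tight functionals. Tight indices remain tight. Thus the subspace changes only finitely often, and the point stays in $K\cap E_d$.

Let $h_m\in F_m$ be the displacement made in stage $m$. The stage ends after time $t_m=\alpha Y_m/x_{m+1}$, or earlier if $\|h_m\|^2$ reaches $Y_m/16$. The constant $\alpha\le1/32$ is fixed below.

Let $T_m$ be the number of indices $i\ge x_{m-1}$ that are tight at the end of stage $m$. Fix $i\ge x_{m-1}$; by (3.2), $\delta_i>0$. Among the stages $m'\le m$, those with $Y_{m'}\le2\delta_i^2$ come first. Throughout them $\|h\|^2\le\delta_i^2/4$, by orthogonality and the doubling of the selected values. For each remaining stage, (3.2) gives

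$$t_{m'}\le2\alpha\delta_i^2/\ell_{im'}\le2\alpha\delta_i^2/\ell_{im}.$$

Since the $F_{m'}$ are orthogonal and $\|\xi_i\|\le1$, the total quadratic variation of $L_ih$ during these stages is at most $2\alpha\delta_i^2/\ell_{im}$. For $i$ to become tight, this martingale must move by at least $\delta_i/2$. By the exponential martingale inequality, this has probability at most $2\exp(-\ell_{im}/(16\alpha))$. Consequently,

$$\mathbb ET_m\le2e^{-1/(16\alpha)}\sum_{i\ge1}\min\{1,(x_{m+1}/i)^2\}\le4x_{m+1}e^{-1/(16\alpha)}\le\frac{\gamma x_m}{4},$$

if $\alpha=\alpha(\theta)$ is small enough.

*Step 4. The distance travelled.* Fewer than $(1-\gamma)x_m$ indices lie below $x_{m-1}$. Hence, throughout stage $m$, the walk moves in a space of dimension at least $2\gamma x_m/3-T_m$.

If the stage ends early with probability at least $1/4$, then $\mathbb E\|h_m\|^2\ge Y_m/64$. Otherwise, Itô's isometry gives

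$$\mathbb E\|h_m\|^2\ge t_m\Big(\frac34\cdot\frac{2\gamma x_m}{3}-\mathbb ET_m\Big)\ge\frac{\alpha\gamma}{4q}\,Y_m .$$

The final point therefore satisfies $\mathbb E\|P_{k_m}h\|^2\ge c_\theta Y_m$ for all selected $m$. By the selection rule, the same holds for all $m$ in the residue class, with half the constant.

Now choose the class uniformly at random. Each $k\le d$ lies in some interval $[x_m,x_{m+1})$, and then $k\ge k_m$ and $W_k\le Y_m$. This proves (3.1). ∎

## 4. Explicit Formulas for the Error and the Complexity

For eigenvalues that decay regularly, Problem (MP) gives the error without any repetition.

**Corollary 4.1.** *If $\lambda_{2j}\ge\kappa\lambda_j$ for all $j$ and some $\kappa\in(0,1]$, then every precision vector satisfies*

$$c\,\kappa\,\Omega(\delta)\le r(\delta)^2\le C\kappa^{-1}\Omega(\delta).$$

*Proof.* The definition gives $W_k(\delta^{[1]})\ge\frac12W_{\lceil k/2\rceil}(\delta)$. Hence

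$$\Omega_d\big(W(\delta^{[1]})\big)\ge\tfrac\kappa2\,\Omega_{\lceil d/2\rceil}(W(\delta)),$$

and the lower bound follows from Theorem 3.1.

For the upper bound, let $\eta=(\delta_2,\delta_4,\dots,\delta_{2\lfloor n/2\rfloor})$. Then $r(\delta)\le r(\eta^{[1]})$ and $W_k(\eta)\le W_{2k}(\delta)$. Hence $\Omega_{\lfloor d/2\rfloor}(W(\eta))\le\kappa^{-1}\Omega_d(W(\delta))$, and Theorem 3.1 applies again. ∎

For linear algorithms, nothing is gained in order by going beyond the eigenelements. We use the little Grothendieck theorem (see [15]): if $T:\ell_\infty^n\to G$ is linear and $x$ is a random vector with $\mathbb Ex_i^2\le1$ for all $i$, then $\mathbb E\|Tx\|^2\le\frac\pi2\|T\|^2$.

**Theorem 4.1.** *For all $S$ and $\delta$,*

$$r^{\rm lin}(\delta)^2\le\min_{0\le d\le n}\Big\{\lambda_{d+1}+\sum_{j=1}^d\lambda_j\delta_j^2\Big\}\le(4+2\pi)\,r^{\rm lin}(\delta)^2 .$$

*Proof.* For the first inequality take $\xi_j=e_j$ and $\phi(z)=\sum_{j\le d}z_jSe_j$.

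Conversely, let a linear $\phi$ have error $\varepsilon$. Then $\|S-\phi N\|\le\varepsilon$, and $\|\phi x\|\le\varepsilon$ whenever $|x_i|\le\delta_i$ for all $i$. If $\lambda_k>4\varepsilon^2$, it follows that $\|Sh\|\le2\|\phi Nh\|$ on $E_k$, and so $k\le n$. Let $d$ be the largest such $k$, or $0$. Then $\lambda_{d+1}\le4\varepsilon^2$.

Choose an orthonormal basis $b_1,\dots,b_d$ of $E_d$ with $P_d\xi_i\in\operatorname{span}\{b_1,\dots,b_i\}$ for $i\le d$. Put $h=\sum_j\pm\delta_jb_j$, with independent random signs. Then $\mathbb E(L_ih)^2\le\delta_i^2$ for every $i\le n$. Ky Fan's inequality, the ordering of the $\delta_j$, and the little Grothendieck theorem give

$$\sum_{j\le d}\lambda_j\delta_j^2\le\sum_{j\le d}\delta_j^2\|Sb_j\|^2=\mathbb E\|Sh\|^2\le4\,\mathbb E\|\phi Nh\|^2\le2\pi\varepsilon^2 .\qquad∎$$

Let all precisions equal $\tau\le1$. Theorems 3.2 and 4.1 show that

$$r^{\rm lin}(\delta)\le C\sqrt{\ln(e+n)}\;r(\delta).$$

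This order is attained when $S$ is an orthogonal projection of rank $\lceil\sqrt n\rceil$ and $\tau=1/n$.

If $\lambda_j=j^{-s}$ with $0<s<1$, and $n\tau^2\ge2$, we may take $d\asymp\tau^{-2}\ln(n\tau^2)$ in (1.1). This gives

$$r(\delta)^2\asymp\tau^2+\Big(\frac{\tau^2}{\ln(n\tau^2)}\Big)^{s},\qquad r^{\rm lin}(\delta)^2\asymp\tau^{2s},$$

with constants depending on $s$. So linear algorithms stop improving in order after about $\tau^{-2}$ observations, while nonlinear ones continue down to the level $\tau\|S\|$. For $s=1$ and $\tau=n^{-1/2}$, the choice $d=\lfloor n/2\rfloor$ gives the example from the introduction.

We now allow the precisions to be chosen, as in [6, 18]. An observation with noise bound $x$ costs $\mathsf c(x)$, where $\mathsf c:[0,\infty)\to[1,\infty]$ is nonincreasing. Define

$$\operatorname{comp}(\varepsilon)=\inf\Big\{\sum_i\mathsf c(\delta_i):\ r(\delta)\le\varepsilon\Big\},$$

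$$\operatorname{comp}^*(\varepsilon)=\inf\Big\{\sum_{j\le d}\mathsf c(\eta_j):\ d\ge0,\ \eta_j\ge0,\ \lambda_{d+1}+\sum_{j\le d}\lambda_j\eta_j^2\le\varepsilon^2\Big\}.$$

The second quantity corresponds to observing each leading eigenelement once.

**Corollary 4.2.** *If $\mathsf c(x/2)\le B\,\mathsf c(x)$ for all $x>0$, then*

$$c_B\operatorname{comp}^*(C\varepsilon)\le\operatorname{comp}(\varepsilon)\le\operatorname{comp}^*(\varepsilon).$$

*In particular, for $\mathsf c(x)=1+x^{-2p}$ with $p>0$,*

$$c_p\Psi(C\varepsilon)\le\operatorname{comp}(\varepsilon)\le2\Psi(\varepsilon/\sqrt2),\qquad\text{where}\quad\Psi(\varepsilon)=\varepsilon^{-2p}\Big(\sum_{\lambda_j>\varepsilon^2}\lambda_j^{p/(p+1)}\Big)^{p+1}.$$

*Proof.* The inequality $\operatorname{comp}\le\operatorname{comp}^*$ follows from the algorithm in Theorem 4.1.

Suppose that $r(\delta)\le\varepsilon$. Put $\delta'=\delta^{[1]}$ and

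$$\eta_j=\min_{j\le i\le2n}\frac{\delta_i'}{\sqrt{\ln(ei/j)}} .$$

This sequence is nondecreasing, so $\sum_{j\le k}\eta_j^2\le k\eta_k^2\le W_k(\delta')$. By Theorem 3.1, some $d$ satisfies $\lambda_{d+1}+\sum_{j\le d}\lambda_j\eta_j^2\le C\varepsilon^2$.

If the minimum defining $\eta_j$ is attained at $2^aj\le i<2^{a+1}j$, then $\eta_j\ge\delta'_{2^aj}/\sqrt{a+2}$. By monotonicity, $\sum_{j\le 2n/2^a}\mathsf c(\delta'_{2^aj})\le2^{-a}\sum_i\mathsf c(\delta_i')$. Therefore

$$\sum_j\mathsf c(\eta_j)\le B\sum_{a\ge0}(a+2)^{\frac12\log_2B}\,2^{-a}\sum_i\mathsf c(\delta_i')\le C_B\sum_i\mathsf c(\delta_i).$$

This proves the first assertion.

For the second, take $d=\#\{j:\lambda_j>\varepsilon^2\}$. By Hölder's inequality, the minimum of $\sum_{j\le d}\eta_j^{-2p}$ subject to $\sum_{j\le d}\lambda_j\eta_j^2\le\varepsilon^2$ equals $\Psi(\varepsilon)$. Also $d\le\Psi(\varepsilon)$. Hence $\operatorname{comp}^*(\varepsilon)\ge\Psi(\varepsilon)$ and $\operatorname{comp}^*(\sqrt2\,\varepsilon)\le2\Psi(\varepsilon)$. ∎

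Thus, when the price of precision grows at most polynomially in the above sense, eigenelements and a linear algorithm are optimal up to constants in cost and error. When the precisions are prescribed, they need not be.

All lower bounds on $r(\delta)$ and $\operatorname{comp}(\varepsilon)$ also hold for deterministic adaptive information. The proofs use only the elements consistent with $z=0$, so they apply to the functionals and precisions that an adaptive method selects when every answer is zero.
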